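# Darling–Erdős-type CUSUM procedures: sharp conditions on the approximability rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much serial dependence the Darling–Erdős limit theorem tolerates. We consider Hilbert space valued $L^\kappa$-$m$-approximable series, $\kappa>2$, whose normalized partial sums have covariance operators with a uniform spectral gap. The rate $\delta(m)$ is nonincreasing and of order $O(m^{-1/2}(\log m)^{-\gamma})$ for some $\gamma>0$. A projection-based CUSUM statistic, standardized separately on each dyadic scale, has the Gumbel limit for all causal series with rate $\delta$ if and only if
$$\sum_{m\le n}m^{\kappa/2-1}\delta(m)^\kappa=o\big((\log\log n)^{\kappa/2}\big).$$
The long run covariance need not exist. For real-valued causal series, the same condition characterizes the Darling–Erdős theorem for variance-standardized sums. It also characterizes the existence of any test that detects changes at the Darling–Erdős rate.

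Noncausal series need a strictly stronger condition, in which $o$ cannot be replaced by $O$. For the usual statistic, based on one Bartlett estimate with polynomial bandwidth, we obtain a third condition that is necessary and sufficient.

## 1 Introduction

Weighted CUSUM statistics are a standard tool for detecting a change in the mean. The weights of Darling and Erdős (1956) put all candidate change points on an equal footing and lead to a Gumbel limit. For independent real observations the scope of this limit is known exactly (Einmahl 1989; see Dierickx and Einmahl 2018 for vectors). We study two corresponding questions for time series.

- Which rates of weak dependence guarantee the Gumbel limit?
- When the limit fails, could a different test still detect changes of the same size?

Our starting point is Torgovitski (2014), who combined these weights with the principal component approach of Berkes et al. (2009). For a known eigenstructure he needs causal $L^\kappa$-$m$-approximability with rate $m^{-\gamma}$, $\gamma>2$. For an estimated eigenstructure he assumes four moments and an exponential rate. To handle the right end of the sample he reverses time, and so also works with noncausal series.

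His proof follows the established route (Csörgő and Horváth 1997; Aue et al. 2014; Horváth and Rice 2024). One approximates the partial sums by a Brownian motion and estimates the long run variance with error $o_P(1/\log\log n)$. Strong approximations are available under weaker assumptions than his (Wu 2007; Liu and Lin 2009), and the optimal error term is studied in Berkes et al. (2014) and arXiv:2612.25775. This route presupposes a finite long run variance, for which the classical condition is $\sum m^{-1/2}\delta(m)<\infty$ (cf. Dedecker 2015). Horváth and Shao (1996) treat Gaussian sequences with long memory. We know of no earlier necessary and sufficient condition on $\delta$.

Our results hold for $\kappa>2$ under Assumptions (D) and (G) below, which are the restrictions named in the abstract.

1. For causal series we find the exact condition for the Gumbel limit. It is weaker than $\sum m^{-1/2}\delta(m)<\infty$, and a data-driven statistic is valid throughout this range.
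2. If the condition fails, there is a real-valued noise for which no test detects all changes of Darling–Erdős size, even if the law of the noise is known.
3. Causality matters. Some rates guarantee the limit for all causal series but not for all noncausal ones.
4. We find the exact condition for Torgovitski's statistic with the Bartlett kernel and a polynomial bandwidth.

For each rate in the table, $o(\cdot)$ is sufficient and $O(\cdot)$ is not.

| Standardization | Series | Critical rate |
|---|---|---|
| scale by scale | causal | $m^{-1/2}(\log m)^{-1/\kappa}(\log\log m)^{1/2-1/\kappa}$ |
| scale by scale | noncausal | $m^{-1/2}(\log m)^{-1/\kappa}(\log\log m)^{1/\kappa-1/2}$ |
| one bandwidth | either | $m^{-1/2}(\log m)^{-1}(\log\log m)^{-1}$ |

**Notation.** $H$ is a real separable Hilbert space, for example $L^2[0,1]$ or $\mathbb R$. We write $\|Y\|_\kappa=(E\|Y\|^\kappa)^{1/\kappa}$ and $\ell_n=\log\log n$.

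The observations are $X_t=\mu_t+Y_t$, $1\le t\le n$, with centered stationary noise $\{Y_t\}$, and $S_k=Y_1+\dots+Y_k$. Under $H_0$ the mean is constant. Under $H_A$ it jumps by $\Delta$ after time $k^*$. The *strength* of this change is
$$s=\|\Delta\|\,\big(k^*(n-k^*)/n\big)^{1/2}.$$

Section 2 introduces the dependence conditions, and Section 3 contains the procedure and the main results. Section 4 treats estimation, Section 5 describes the examples behind the necessity statements, and Section 6 contains the proofs.

## 2 Weakly dependent time series

We use the concept of Hörmann and Kokoszka (2010) in the two-sided form of Torgovitski (2014). Throughout, $\kappa>2$.

**Definition 2.1.** Let $Y_t=f((\varepsilon_{t+i})_{i\in\mathbb Z})$ with i.i.d. $\varepsilon_i$, measurable $f$, $EY_0=0$ and $\|Y_0\|_\kappa<\infty$. Let $Y_0^{(m)}$ arise from $Y_0$ by replacing all $\varepsilon_i$ with $|i|\ge\max(\lfloor m/2\rfloor,1)$ by independent copies. The series is *$L^\kappa$-$m$-approximable with rate $\delta$* if $\|Y_0-Y_0^{(m)}\|_\kappa=O(\delta(m))$. It is *causal* if $Y_t$ depends only on $\varepsilon_i$, $i\le t$.

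**Assumption (D).** The rate $\delta$ is positive and nonincreasing, and $\delta(m)=O(m^{-1/2}(\log m)^{-\gamma})$ for some $\gamma\in(0,1)$.

Our three conditions are
$$\sum_{m\le n}m^{\kappa/2-1}\delta(m)^\kappa=o\big(\ell_n^{\kappa/2}\big),\tag{R}$$
$$\sum_{n<m\le n^2}m^{\kappa/2-1}\delta(m)^\kappa=o\big(\ell_n^{1-\kappa/2}\big),\tag{N}$$
$$\sum_{n<m\le n^2}m^{-1/2}\delta(m)=o(1/\ell_n).\tag{S}$$

Put $a_j=2^{j/2}\delta(2^j)$. Under (D) we have $a_j=O(j^{-\gamma})$, and (R), (N), (S) are respectively equivalent to
$$\sum_{j\le L}a_j^\kappa=o\big((\log L)^{\kappa/2}\big),\qquad \sum_{L<j\le 2L}a_j^\kappa=o\big((\log L)^{1-\kappa/2}\big),\qquad \sum_{L<j\le2L}a_j=o(1/\log L).\tag{2.1}$$
In particular, (S) implies (N), and (N) implies (R).

## 3 The testing procedure

Let $\mathcal C_k$ be the covariance operator of $S_k/\sqrt k$, with eigenvalues $\lambda_1(k)\ge\lambda_2(k)\ge\dots$ and orthonormal eigenvectors $v_r(k)$. Fix $d\ge1$, and put $\lambda_{d+1}=0$ if $\dim H=d$.

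**Assumption (G).** $\inf_{k\ge1}\big(\lambda_d(k)-\lambda_{d+1}(k)\big)>0$.

For $H=\mathbb R$ we take $d=1$ and write $\sigma^2(k)=\operatorname{Var}(S_k)/k$. Then (G) means $\inf_k\sigma(k)>0$.

The Bartlett estimate with bandwidth $h$ is
$$\hat{\mathcal C}_h=\frac1n\sum_{t,t'=1}^n\Big(1-\frac{|t-t'|}{h}\Big)_+(X_t-\bar X_n)\otimes(X_{t'}-\bar X_n),$$
with eigenelements $\hat\lambda_r(h)$ and $\hat v_r(h)$. We use it as an estimate of $\mathcal C_h$, so $\mathcal C_h$ does not have to converge. Set
$$J=J_n=\lfloor\log_2n-\ell_n^2\rfloor,$$
and let $h(k)$ be the largest power of two not exceeding $\min(k,n-k,2^J)$. The test statistic is
$$\hat T_n=\max_{1\le k<n}\Bigg(\frac{n}{k(n-k)}\sum_{r=1}^d\frac{\big\langle\sum_{t\le k}(X_t-\bar X_n),\,\hat v_r(h(k))\big\rangle^2}{\hat\lambda_r(h(k))}\Bigg)^{1/2},\tag{3.1}$$
with $\hat T_n=\infty$ if a denominator vanishes. The classical critical values are
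$$u_n(x)=\frac{x+2\ell_n+\frac d2\log\ell_n-\log\Gamma(d/2)}{(2\ell_n)^{1/2}}.$$

**Theorem 3.1.** *Let $\delta$ satisfy (D). Let $\mathcal Y$ be the class of causal $L^\kappa$-$m$-approximable series with rate $\delta$ that satisfy (G). The following are equivalent.*

*(a) Condition (R) holds.*

*(b) For all $H$, $d$ and all series in $\mathcal Y$, under $H_0$,*
$$P\big(\hat T_n\le u_n(x)\big)\to\exp(-2e^{-x}),\qquad x\in\mathbb R.\tag{3.2}$$

*(c) For all real-valued series in $\mathcal Y$,*
$$P\Big(\max_{k\le n}\frac{|S_k|}{(\operatorname{Var}S_k)^{1/2}}\le u_n(x)\Big)\to\exp(-e^{-x}),\qquad x\in\mathbb R.\tag{3.3}$$

*(d) For every real-valued series in $\mathcal Y$ there are a constant $K$ and a sequence of tests, both allowed to depend on the law of the series, such that the size tends to $0$ and the power tends to $1$ uniformly over all changes of strength $s\ge K\sigma(k^*\wedge(n-k^*))\,\ell_n^{1/2}$.*

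When (d) holds, tests based on $\hat T_n$ achieve it, by the following result.

**Proposition 3.2.** *Let the noise be real-valued and $L^\kappa$-$m$-approximable, and assume (D) and (G). For every $\eta>0$,*
$$P\big(\hat T_n>(1+\eta)(2\ell_n)^{1/2}\big)\to1$$
*uniformly over all changes with $s\ge(1+2\eta)\,\sigma(h(k^*))\,(2\ell_n)^{1/2}$. Moreover, $\sigma(h(k))\asymp\sigma(k\wedge(n-k))$ uniformly in $k$ and $n$.*

Without causality the threshold moves.

**Theorem 3.3.** *(i) Assume (D), (G) and (N). Then (3.2) holds under $H_0$ for every $L^\kappa$-$m$-approximable series with rate $\delta$, causal or not. In the real-valued case (3.3) holds too.*

*(ii) There is a real-valued $L^\kappa$-$m$-approximable series with rate*
$$\delta_*(m)=m^{-1/2}(\log m)^{-1/\kappa}(\log\log m)^{1/\kappa-1/2}$$
*that satisfies (G) and $\sigma(k)\to1$, and for which (3.2) and (3.3) both fail.*

The rate $\delta_*$ satisfies (R). It satisfies (N) with $O$ in place of $o$.

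**Remark 3.4.** Informally, a shift of order $\ell_n^{-1/2}$ in a standardized sum is enough to change the Gumbel limit, and the shift is needed only on the rare intervals where the sum is already extreme. A noncausal series can spread this shift thinly over such an interval. A causal series learns that an interval is extreme only in its last fraction $1/\ell_n$. It must then act quickly, which is much more expensive in $L^\kappa$. Lemma 6.4 makes this precise.

## 4 Estimation of the eigenstructure

**Proposition 4.1.** *Let the noise be $L^\kappa$-$m$-approximable with a rate satisfying (D). Under $H_0$ there are $c,C>0$ such that, for $n\ge2$ and $1\le h\le n$,*
$$E\|\hat{\mathcal C}_h-\mathcal C_h\|_{HS}\le C(\log n)^2(h/n)^c.$$

Fix $\alpha\in(0,1)$, and let $\tilde T_n$ be the statistic (3.1) with every $h(k)$ replaced by $\lfloor n^\alpha\rfloor$. This is the statistic of Torgovitski (2014) with the Bartlett kernel.

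**Theorem 4.2.** *Let $\delta$ satisfy (D).*

*(i) If (S) holds, then under $H_0$ the limit (3.2) holds for $\tilde T_n$, for every $L^\kappa$-$m$-approximable series with rate $\delta$ that satisfies (G), causal or not.*

*(ii) If (S) fails, there is a real-valued causal Gaussian series with rate $\delta$ that satisfies (G) and for which, under $H_0$,*
$$\liminf_nP\big(\tilde T_n\le u_n(x)\big)<\exp(-2e^{-x})\qquad\text{for all }x.$$

**Remark 4.3.** Condition (S) allows $\sigma(k)\to\infty$ (Example 5.3). So the usual requirement of estimating a long run variance with error $o_P(1/\ell_n)$ is not necessary for (3.2).

## 5 Examples

Let $\eta_t$ be i.i.d. standard normal. Given a rate satisfying (D), put
$$\tilde a_j=2^{j/2}\big(\delta(2^{j+3})-\delta(2^{j+4})\big)=O(j^{-\gamma}).$$
Then $a_{j+3}=2^{3/2}\sum_{l\ge j}2^{-(l-j)/2}\tilde a_l$. Hence, if the first or third condition in (2.1) fails for $a_j$, it also fails for $\tilde a_j$.

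Suppose that $Y_t=\eta_t+\sum_jG_{t,j}$, where $G_{t,j}$ is a centered Bernoulli shift that uses only innovations at distance less than $2^{j+1}$ from $t$. If
$$\|G_{t,j}\|_\kappa\le C2^{-j/2}\tilde a_j,\tag{5.1}$$
then $\{Y_t\}$ has rate $\delta$, because the bounds telescope.

**Example 5.1 (Rare pulses).** Suppose that (R) fails. Choose $c_0>0$ and large integers $L_0<L_1<\dots$ with
$$\sum_{L_{i-1}<j\le L_i}\tilde a_j^\kappa\ge c_0(\log L_i)^{\kappa/2}.$$
Let the sequence $K_i$ take every positive integer value infinitely often. For $L_{i-1}<j\le L_i$ put $A_j=K_i(\log L_i)^{1/2}$ and $p_j=(\tilde a_j/A_j)^\kappa\le1$. Let $\zeta_{t,j}$ be independent Poisson variables with means $p_j2^{-j}$, independent of $\{\eta_t\}$, and set
$$G_{t,j}=A_j2^{-j/2}\Big(\sum_{2^j\le r<2^{j+1}}\zeta_{t-r,j}-\sum_{0\le r<2^j}\zeta_{t-r,j}\Big).$$
Each Poisson point produces a negative pulse followed by an equal positive one.

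**Example 5.2 (A noncausal amplifier).** For large $i$ put $L_i=4^i$, $n_i=4^{L_i}$ and $w_i=u_{n_i}(0)$, with $d=1$. Let $\mathcal J_i$ be one residue class modulo $12$ within $(L_i/2,L_i]$, to be chosen in the proof of Theorem 3.3.

For $j\in\mathcal J_i$ let $g_{t,j}=30\,w_i^{-1}2^{-j/2}$ if $t$ lies in an interval $I$ with $2^j\le\#I<2^{j+1}$ and $\sum_{r\in I}\eta_r>w_i\sqrt{\#I}$. Otherwise let $g_{t,j}=0$. Set
$$Y_t=\eta_t+\sum_{i\ge i_0}\sum_{j\in\mathcal J_i}\big(g_{t,j}-g_{t-2^{j+2},j}\big).$$

**Example 5.3 (Slowly drifting variance).** For real $c_j=O(j^{-\gamma})$ let
$$G_{t,j}=c_j2^{-j}\sum_{0\le r<2^j}\eta_{t-r}.$$
Then $\|G_{t,j}\|_\kappa\le C|c_j|2^{-j/2}$. Let $2^j\le k<2^{j+1}$. For $l\le j$, the sum $\sum_{t\le k}(G_{t,l}-c_l\eta_t)$ has $L^2$ norm at most $C|c_l|2^{l/2}$. For $l>j$, the sum $\sum_{t\le k}G_{t,l}$ has $L^2$ norm at most $|c_l|k2^{-l/2}$. Hence
$$\sigma(k)=\Big|1+\sum_{l\le j}c_l\Big|+O(j^{-\gamma}).\tag{5.2}$$
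If $c_j=1/(j\log j\log\log j)$ for large $j$, and $c_j=0$ otherwise, then (S) and (G) hold while $\sigma(k)\to\infty$.

## 6 Proofs

We use four published results. Here $W$ is a standard Brownian motion in $\mathbb R^d$.

- **Fuk and Nagaev (1971)**, combined with Etemadi's maximal inequality. For independent centered real $\xi_i$,
$$P\Big(\max_k\Big|\sum_{i\le k}\xi_i\Big|>y\Big)\le Cy^{-\kappa}\sum E|\xi_i|^\kappa+C\exp\Big(-cy^2\Big/\sum E\xi_i^2\Big).$$
- **Götze and Zaitsev (2009).** I.i.d. centered vectors $\xi_1,\dots,\xi_N$ in $\mathbb R^d$ with identity covariance can be coupled with $W$ so that $E\max_{k\le N}|\sum_{i\le k}\xi_i-W(k)|^\kappa\le C_{d,\kappa}N\,E|\xi_1|^\kappa$.
- **Vostrikova (1981)**; see also Csörgő and Horváth (1997, (1.3.26)). As $u\to\infty$,
$$P\Big(\sup_{1\le t\le2}|W(t)|/\sqrt t>u\Big)\sim\frac{u^de^{-u^2/2}\log2}{2^{d/2}\Gamma(d/2)}.\tag{6.1}$$
For $u=u_n(x)$ the right side is $(1+o(1))e^{-x}/J$, uniformly for bounded $x$.
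- **Arratia et al. (1989).** Suppose each event $F_i$ is independent of the family of events outside a neighbourhood $\mathcal N_i\ni i$. Then the probability that no $F_i$ occurs differs from $\exp(-\sum P(F_i))$ by at most
$$\sum_i\sum_{i'\in\mathcal N_i}P(F_i)P(F_{i'})+\sum_i\sum_{i'\in\mathcal N_i\setminus\{i\}}P(F_i\cap F_{i'}).$$

The idea that an approximation must be accurate only where the sums are large is taken from Einmahl (1989). Decompositions like that of Section 6.1 appear in Liu et al. (2013), and Lemma 6.3 is a double-sum estimate in the style of Piterbarg (1996). The main new step is Lemma 6.4.

Assumption (D) is in force throughout. The constants $c,C$ do not depend on $n$ or $j$.

### 6.1 Decomposition on one scale

With $\theta=(\kappa-2)/4$ define
$$\beta_j=\sum_{l\le j}2^{-(j-l)/2}a_l,\qquad b_j^\kappa=(j+1)^{-\kappa}+\sum_{l\le j}2^{-\theta(j-l)}a_l^\kappa.$$
Both $\beta_j$ and $b_j$ are $O(j^{-\gamma})$. The first two conditions in (2.1) pass from $a_j$ to $b_j$, and the third passes to $\beta_j$.

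Let $Y_{t,l}=E[Y_t\mid\varepsilon_i:|i-t|<2^l]$ and $D_{t,l}=Y_{t,l}-Y_{t,l-1}$, with $Y_{t,-1}=0$. Then
$$\|Y_t-Y_{t,l}\|_\kappa+\|D_{t,l}\|_\kappa\le C2^{-l/2}a_l.$$
Cut the time axis into *stretches* of length $2^{l+1}$. The sums of $D_{t,l}$ over the odd stretches are independent, as are those over the even ones. The sum of $\|D_{t,l}\|$ over one stretch has $L^\kappa$ norm at most $C2^{l/2}a_l$. The inequalities of Burkholder and Doob, summed over $l\le\log_2N$, give
$$\Big\|\max_{k\le N}\|S_k\|\Big\|_\kappa\le C\sqrt N\log(2N).\tag{6.2}$$
The same bound holds for sums of $Y_{t,l}$, uniformly in $l$.

**Lemma 6.1.** *Let $\sigma_f(k)=\langle\mathcal C_kf,f\rangle^{1/2}$. For $2^j\le k\le2^{j+1}$ we have $|\sigma_f(k)-\sigma_f(2^j)|\le C\|f\|\beta_j$.*

*Proof.* We use Gordin's (1969) decomposition. Let $E_t$ denote conditional expectation given $\varepsilon_i$, $i\le t$, and put
$$\Theta_{t,l}=\sum_{i>t}E_tD_{i,l}-\sum_{i\le t}(D_{i,l}-E_tD_{i,l}).$$
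At most $2^{l+1}$ terms are nonzero, so $\|\Theta_{t,l}\|_2\le C2^{l/2}a_l$. The variables $\sum_{l\le j}(D_{t,l}+\Theta_{t,l}-\Theta_{t-1,l})$ are stationary martingale differences. Their normalized partial sums therefore have a covariance that does not depend on $k$. In the stated range, these sums are within $C\beta_j$ of $S_k/\sqrt k$ in $L^2$. ∎

Let $\Pi:H\to\mathbb R^d$ be linear. Constants may depend on an upper bound for $\|\Pi\|$. We say that $\Pi$ *whitens scale $j$* if $\Pi\mathcal C_{2^j}\Pi^*=\mathrm{Id}$. Put
$$M_j^+=\max_{2^j\le k<2^{j+1}}\frac{|\Pi S_k|}{\sqrt k},\qquad M_j^-=\max_{2^j\le k<2^{j+1}}\frac{|\Pi\sum_{n-k<t\le n}Y_t|}{\sqrt k}.$$

Fix a large $j$ and put $g=\lceil(\log j)^2\rceil$. Let $\iota$ be an integer that depends only on $d$ and is chosen later. Partition $\mathbb Z$ into *blocks* of length $2^{j-g}$. One block ends at $0$ when we study $M_j^+$, and at $n$ when we study $M_j^-$.

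For a block $B$, let $V_B$ be the sum of $2^{-j/2}\Pi Y_{t,j-2g}$ over $B$, omitting margins of $2^{j-2g}$ points at both ends. Then $V_B$ depends only on the innovations in $B$, and the $V_B$ are i.i.d. For an interval $I$ write $|I|=2^{-j}\#I$ and
$$2^{-j/2}\sum_{t\in I}\Pi Y_t=V(I)+R(I)+Z(I)+N(I).$$
Here $V(I)$ is the sum of $V_B$ over the blocks ending in $I$,
$$R(I)=2^{-j/2}\sum_{t\in I}\Pi(Y_{t,j-\iota}-Y_{t,j-2g}),\qquad Z(I)=\sum_{t\in I}Z_t,\quad Z_t=2^{-j/2}\Pi(Y_t-Y_{t,j-\iota}),$$
and $N(I)$ is the rest. A star, as in $V^*$, denotes the maximal norm over all intervals in a given window of at most $8\cdot2^j$ points. We write $W(I)$ for the increment of $W$ over $2^{-j}(\min I-1,\max I]$.

**Lemma 6.2.** *Let $\nu>0$ be arbitrary.*

*(a) We have $\|N^*\|_\kappa=O(j^{-\nu})$ and $\|Z_t\|_\kappa\le C2^{-j}b_j$. For $y\ge j^{-\gamma/4}$ we have $P(R^*>y)\le C(b_j/y)^\kappa$.*

*(b) For all $j\ge0$ and $y\ge1$,*
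$$P(M_j^\pm>y)\le C\exp\Big(-\frac{cy^2}{1+\|\Pi\mathcal C_{2^j}\Pi^*\|}\Big)+C(b_j/y)^\kappa.$$

*(c) If $\Pi$ whitens scale $j$, then $V$ and $W$ can be coupled so that $P((V-W)^*>j^{-\gamma/4})=O(j^{-\nu})$.*

*Proof.* (a) The term $N(I)$ consists of margins and of at most two incomplete blocks. The left margins are independent, and so are the right margins. There are $O(2^g)$ blocks, so (6.2) gives
$$\|N^*\|_\kappa\le Cj2^{-g/2}+Cj2^{g/\kappa-g/2}=O(j^{-\nu}).$$
The bound on $Z_t$ is immediate.

For $R$, consider the contribution of $D_{t,j-i}$, where $\iota\le i<2g$. Apply the Fuk–Nagaev inequality coordinatewise to the odd and even stretches, and a union bound to the incomplete stretches. The probability that this contribution exceeds $y_i$ is at most
$$C2^{i(1-\kappa/2)}(a_{j-i}/y_i)^\kappa+C\exp(-cy_i^2/a_{j-i}^2).$$
Take $y_i=cy(2^{-\theta i/\kappa}+1/g)$, so that $\sum y_i\le y$. The first terms sum to at most $C(b_j/y)^\kappa$. The second terms sum to at most $Cg\exp(-c(yj^\gamma/g)^2)\le C(jy)^{-\kappa}$.

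(b) Let $\Sigma$ be the covariance matrix of $V(I)$ for an interval $I$ made of $2^g$ blocks. The other three terms have $L^2$ norm $O(gj^{-\gamma})$. So in every direction, the standard deviations under $\Sigma$ and $\Pi\mathcal C_{2^j}\Pi^*$ differ by $O(j^{-\gamma/2})$. Also $\|V_B\|_\kappa\le Cj2^{-g/2}$. Now apply the Fuk–Nagaev inequality to $V$ and use (a). For bounded $j$, Markov's inequality suffices.

(c) Here $\Sigma^{1/2}=\mathrm{Id}+O(j^{-\gamma/2})$. Apply the Götze–Zaitsev coupling to $2^{g/2}\Sigma^{-1/2}V_B$. Including the oscillation of $W$ within blocks, we get
$$\|(V-\Sigma^{1/2}W)^*\|_\kappa\le Cj2^{g/\kappa-g/2}.$$
Since $W^*$ has Gaussian tails, the claim follows. ∎

### 6.2 The effect of long-range terms on extreme intervals

In this section $J^{c_1}\le j\le J$ for a fixed $c_1>0$, the map $\Pi$ whitens scale $j$, and $u=u_n(x_0)$ for a fixed $x_0$. Let $\omega$ be the power of two in $[u^2,2u^2)$, and put
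$$q=u^{d-2}e^{-u^2/2},\qquad e_j=(b_j/u)^\kappa.$$
Then $u^2\sim2\log J$ and $\omega q\asymp1/J$. Condition (R) gives $\sum_{j\le J}e_j\to0$.

Group the blocks into *cells* of $2^j/\omega$ points. Call an interval $I$ *admissible* if $1\le|I|<2$. Its *pair* $(p,r)$ consists of the indices of the cells containing its first and last points. We consider only pairs of admissible intervals. For $A\ge0$, let $E(p,r;A)$ be the event that
$$|V(I)|\ge(u-A/u)|I|^{1/2}\quad\text{for some admissible }I\text{ with pair }(p,r).$$

**Lemma 6.3.** *There are $C_1\ge3$ and $c_2>0$ such that, for pairs within a window of $4\omega$ cells,*
$$P\big(E(p,r;A)\cap E(p',r';A)\big)\le Cq\,e^{C_1A-c_2(|p-p'|+|r-r'|)}.\tag{6.3}$$
*Let $\xi\ge1$ and $p,p'\le r-\xi$. If $E'$ is computed after replacing the innovations beyond cell $r-\xi$ by independent copies, then*
$$P\big(E(p,r;A)\cap E'(p',r;A)\big)\le Cq\,e^{C_1A-c_2(|p-p'|+\xi)}.\tag{6.4}$$

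*Proof.* Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$, $0\le\rho\le1$. We first show that, for $B\ge0$,
$$P\big(|G|\wedge|G'|\ge u-B/u\big)\le Cq\,e^{3B-cu^2(1-\rho)}.\tag{6.5}$$
Put $\vartheta=(1-\rho)/2$. There are independent standard normal vectors $U,U'$ with
$$\tfrac12\big(|G|^2+|G'|^2\big)=(1-\vartheta)|U|^2+\vartheta|U'|^2.$$
On the event in (6.5) this quantity is at least $u^2-2B$. The chi-square tail satisfies
$$P(|U|^2\ge u^2+y_1-y_2)\le Cq\,e^{-y_1/4+y_2},\qquad y_1,y_2\ge0.$$
If $\vartheta\le1/5$, use this with $y_1=\vartheta u^2$ and $y_2=|U'|^2/4+3B$, and integrate over $U'$. If $\vartheta>1/5$, then $|U|^2+|U'|^2\ge\frac54(u^2-2B)$, and Chernoff's bound with exponent $0.45$ gives $Cq\,e^{3B-u^2/20}$. This proves (6.5).

By Lemma 6.2(c) we may replace $V$ by $W$ and $A$ by $A+1$. The error $O(J^{-\nu})$ is absorbed, since the right sides of (6.3) and (6.4) exceed a fixed negative power of $J$. For (6.4) we couple the common part and the two continuations separately.

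Remove the at most four end cells from both intervals. Two fixed sets $I_0,I_0'$ remain, with lengths in $[1/2,2]$. Let $G,G'$ be the standardized increments over these sets. Let $\Omega/u$ be the sum of the oscillations of $W$ on the removed cells. Then $\Omega$ is independent of $(G,G')$ and has bounded exponential moments of every order. The intersection of the two events implies the event in (6.5) with $B=A+1+2\Omega$. Finally,
$$\rho=\frac{|I_0\cap I_0'|}{(|I_0||I_0'|)^{1/2}}\le\exp(-|I_0\triangle I_0'|/4),$$
where the two continuations count as disjoint sets. The quantity $\omega|I_0\triangle I_0'|$ is at least $c(|p-p'|+|r-r'|)-C$ in the first case, and at least $|p-p'|+\xi-C$ in the second. Integrating over $\Omega$ completes the proof. ∎

Define
$$z_i=u\sum_{t\in\text{cell }i}|Z_t|,\qquad A_{p,r}=z_p+\dots+z_r.$$
By Lemma 6.2(a), $Ez_i^\kappa\le Ce_j$. Call a pair *$\tau$-bad* if $A_{p,r}>\tau$ and $E(p,r;2A_{p,r})$ occurs. Let $\pi_j(\tau)$ be the larger of two probabilities: that there is a $\tau$-bad pair with a given first cell, and that there is one with a given last cell.

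**Lemma 6.4.** *For $\tau>0$ and $K\ge1$,*
$$\pi_j(\tau)\le C(1+K/\tau)\,\tau^{1-\kappa}u^{\kappa-2}b_j^\kappa+C_\tau e^{-cK}/J,\tag{6.6}$$
*where $C_\tau$ is bounded for $\tau\ge1$. If the series is causal, then*
$$\pi_j(\tau)\le C_{\tau,K}\,e_j+C_\tau(e_j/J)^{1/2}+C_\tau e^{-cK}/J.\tag{6.7}$$

*Proof.* The construction is stationary under shifts by one cell. So it suffices to bound the expected number of cells that are the first or last cell of a bad pair inside a window of $3\omega$ cells, and to divide by $\omega$.

The *level* of a bad pair is the number $A\in\{2\tau,4\tau,\dots\}$ with $A/2<A_{p,r}\le A$. Put
$$C_0=2(2C_1+1)/c_2,\qquad \xi_A=\lceil C_0A+K\rceil.$$

*Step 1: bad pairs cluster.* Call $(p,r)$ *split* if, for some level $A$, both $E(p,r;2A)$ and $E(p',r';2A)$ occur for a pair $(p',r')$ in the window with $|p-p'|+|r-r'|>\xi_A$. By (6.3), the expected number of split pairs is at most
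$$C\omega^2q\sum_Ae^{2C_1A-c_2\xi_A/2}\le C\omega^2q\,e^{-c_2K/2}\sum_Ae^{-A}\le C_\tau\,\omega e^{-cK}/J.$$
Let $\mathcal B$ be any nonempty set of bad pairs in the window, and let $A^*$ be its highest level. Every member of $\mathcal B$ satisfies $E(\cdot,\cdot;2A^*)$. Hence every member that is not split lies within distance $\xi_{A^*}$ of one fixed member. The members that are not split therefore have at most $6\xi_{A^*}$ first or last cells in total.

*Step 2: proof of (6.6).* Let $\mathcal B$ consist of all bad pairs in the window. By Hölder's inequality,
$$\sum_iz_i^\kappa\ge(A^*/2)^\kappa(3\omega)^{1-\kappa},$$
where the sum runs over the window. Also $\xi_{A^*}\le C(1+K/\tau)\tau^{1-\kappa}(A^*)^\kappa$. Since $E\sum_iz_i^\kappa\le C\omega e_j$ and $\omega^{\kappa-1}e_j\asymp u^{\kappa-2}b_j^\kappa$, we obtain (6.6).

*Step 3: late pairs.* Call a bad pair of level $A$ *late* if its last $\xi_A$ cells contribute at least $A/4$ to $A_{p,r}$. Let $\mathcal B$ consist of the late pairs. Now Hölder's inequality gives
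$$\sum_iz_i^\kappa\ge(A^*/4)^\kappa\xi_{A^*}^{1-\kappa}\ge c_{\tau,K}\,\xi_{A^*}.$$
By Step 1, the late pairs account for the first and third terms of (6.7).

*Step 4: the remaining pairs.* Let $(p,r)$ be bad of level $A$ and not late. Its earlier cells contribute more than $A/4\ge\tau/2$. Hence there is $\xi$ with $\xi_A\le\xi\le r-p$ and $z_{r-\xi}>\tau/(4\xi^2)$. Since $A\le\xi/C_0$, the event $E(p,r;2\xi/C_0)$ occurs as well.

Let $\mathcal F_i$ be generated by the innovations up to the end of cell $i$, and put
$$\Psi_{r,\xi}=\sum_{p\le r-\xi}P\big(E(p,r;2\xi/C_0)\mid\mathcal F_{r-\xi}\big).$$
A product of two such conditional probabilities is the conditional probability for two independent continuations. So (6.4) yields
$$E\Psi_{r,\xi}^2\le C\omega q\,e^{-c_2\xi/2}\le Ce^{-c_2\xi/2}/J.$$
By causality, $z_{r-\xi}$ is $\mathcal F_{r-\xi}$-measurable. By the Cauchy–Schwarz and Markov inequalities, the expected number of bad pairs that are not late is at most
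$$\sum_{r,\xi}E\big[1\{z_{r-\xi}>\tau/(4\xi^2)\}\Psi_{r,\xi}\big]\le C_\tau\,\omega\,(e_j/J)^{1/2}\sum_{\xi\ge1}\xi^\kappa e^{-c_2\xi/4}.$$
This gives the second term of (6.7). ∎

### 6.3 The Poisson limit

**Proposition 6.5.** *Assume either (R) and causality, or (N). For $0\le j\le J$, compute $M_j^\pm$ with deterministic maps $\Pi_{n,j}$ that whiten scale $j$ and have uniformly bounded norms. Write $u=u_n(0)$.*

*(i) For each $\eta>0$ and all sufficiently small $c_1>0$, $P(\max_{j\le J^{c_1}}M_j^\pm>\eta u)\to0$.*

*(ii) Under (N) there is $c_3>0$ such that, for all $c_1,\eta\in(0,1)$,*
$$\limsup_nP\big(M_j^\pm>u-c_3\log(J/j)/u\ \text{ for some }J^{c_1}\le j\le\eta J\big)\le C\sqrt\eta.$$

*(iii) Let $x_j^\pm=x_{n,j}^\pm$ take values in $[-x_*,x_*]\cup\{\infty\}$, for a fixed $x_*$. Then*
$$P\big(M_j^\pm\le u_n(x_j^\pm)\text{ for all }j\le J\text{ and both signs}\big)-\exp\Big(-\frac1J\sum_{j,\pm}e^{-x_j^\pm}\Big)\to0.$$

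*Proof.* Part (i) follows from Lemma 6.2(b), because $\sum e_j\to0$. From now on $J^{c_1}\le j\le J$. We use the window of $2^{j+1}$ points at the relevant end of the sample.

*Step 1: removing $R$ and $N$.* Call scale $j$ *exceptional* if one of the following holds:
$$N^*>u^{-2},\qquad R^*>u/8,\qquad \sum_t|Z_t|>u/8,\qquad \{R^*>u^{-2}\text{ and }V^*>u/2\}.$$
By Lemma 6.2(a), the first three events have total probability $o(1)$ over all scales.

For the fourth, cut the window into $2^{\iota+1}$ equal pieces. If $R^*>u^{-2}$, then the maximum of $R$ on some piece exceeds $2^{-\iota-1}u^{-2}$. This has probability at most $C(b_ju^2)^\kappa$, and depends only on the innovations in that piece and its two neighbours.

Write $V=V_{\rm in}+V_{\rm out}$, where $V_{\rm in}$ collects the blocks in these three pieces. By Lemma 6.2(c) we can fix $\iota$ so large that $P(V_{\rm in}^*>u/4)\le CJ^{-2}$. The event $V_{\rm out}^*>u/4$ has probability at most $CJ^{-c}$ and is independent of those innovations. So the fourth event has probability at most
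$$CJ^{-2}+CJ^{-c}(b_ju^2)^\kappa,$$
and these bounds sum to $o(1)$. We may therefore assume that no scale is exceptional.

For an admissible interval $I$ in the window, with pair $(p,r)$, it follows that
$$\bigg|\frac{|\Pi\sum_{t\in I}Y_t|}{\sqrt{\#I}}-\frac{|V(I)|}{|I|^{1/2}}\bigg|\le\frac{A_{p,r}}u+\frac2{u^2}\quad\text{whenever either ratio exceeds }0.8u.\tag{6.8}$$

*Step 2: proof of (ii).* Put $\tau_j=1+\log(J/j)/(4C_1)$ and $c_3=1/(8C_1)$. Suppose $M_j^\pm>u-\tau_j/(2u)$. By (6.8), the pair of a maximizing interval is $\tau_j$-bad or satisfies $E(p,r;2\tau_j)$. Use (6.6) with $K=1$, and (6.3) with two equal pairs. The probability is at most
$$C(jJ)^{-1/2}+C\tau_j^{1-\kappa}u^{\kappa-2}b_j^\kappa.$$
The first terms sum to at most $C\sqrt\eta$. By (N), the sum of $u^{\kappa-2}b_j^\kappa$ over $2^{-i-1}J<j\le2^{-i}J$ is $o(1)$, uniformly over the relevant $i$. Since $\sum_i(1+i)^{1-\kappa}<\infty$, the second terms sum to $o(1)$.

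*Step 3: removing $Z$.* For the rest of the proof take $u=u_n(-x_*-1)$; Step 1 is unaffected. Fix $\tau\in(0,1/4)$. In the causal case, (6.7) gives
$$\sum_j\pi_j(\tau)\le C_{\tau,K}\sum_je_j+C_\tau\Big(\sum_je_j\Big)^{1/2}+C_\tau e^{-cK}.$$
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side tends to zero.

Under (N), inequality (6.6) gives the same conclusion for the scales $j>\eta J$. By (ii), the smaller scales change both terms in (iii) by at most $C\sqrt\eta+o(1)$ when $\eta$ is small, so they can be discarded.

Let $\bar M_j^\pm$ be defined like $M_j^\pm$, but with the ratios $|V(I)|/|I|^{1/2}$. If either ratio in (6.8) exceeds $u_n(x_j^\pm)$, then $E(p,r;2A_{p,r})$ occurs. In the absence of bad pairs this forces $A_{p,r}\le\tau$. So with probability tending to one, on all remaining scales,
$$\bar M_j^\pm>u_n(x_j^\pm+2\tau)\ \Longrightarrow\ M_j^\pm>u_n(x_j^\pm)\ \Longrightarrow\ \bar M_j^\pm>u_n(x_j^\pm-2\tau).$$
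As $\tau$ is arbitrary, it suffices to prove (iii) for $\bar M_j^\pm$.

*Step 4: Poisson approximation.* Delete from $V$ the block next to the end of the sample. Its $L^\kappa$ norm is $O(j^{-\nu})$, so this has no effect. Let $F_j^\pm=\{\bar M_j^\pm>u_n(x_j^\pm)\}$.

This event depends only on innovations whose distance from that end lies between $2^{j-g}$ and $2^{j+1}$. Hence the two ends are independent, and we can take as neighbours the scales within distance $(\log J)^2+2$ at the same end. By Lemma 6.2(c) and (6.1),
$$P(F_j^\pm)=(1+o(1))e^{-x_j^\pm}/J.$$
It remains to bound $P(F_j\cap F_{j'})$ for neighbours $j<j'$. Let $V(t)$, $0\le t\le2$, be the process on scale $j'$, run inwards from the end of the sample.

If $j'\ge j+2$, then $F_{j'}$ implies
$$|V(1/2)|>0.9u\qquad\text{or}\qquad\sup_{t\ge1/2}|V(t)-V(1/2)|>0.1u.$$
The first event has probability $O(J^{-3/2})$. The second has probability $O(J^{-c})$ and is independent of $F_j$. These pairs contribute $o(1)$ in total.

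If $j'=j+1$, then for any fixed $A>1$ the event $F_{j'}$ implies
$$|V(1)|>u-A/u\qquad\text{or}\qquad|V(t)-V(1)|>A/u+u(t-1)/3\ \text{ for some }t\in[1,2].$$
The first event has probability $O(q)=o(1/J)$. The second is independent of $F_j$. By Brownian scaling, its probability is at most
$$P\Big(\sup_{t\ge0}(|W(t)|-t/3)>A-1\Big)+o(1),$$
which is small for large $A$. Thus $P(F_j\cap F_{j+1})=o(1/J)$ uniformly in $j$. The result of Arratia et al. now gives (iii). ∎

### 6.4 Estimation and sufficiency

*Proof of Proposition 4.1.* We have
$$\hat{\mathcal C}_h=\frac1n\sum_{i=1-h}^{n-1}U_i\otimes U_i,\qquad U_i=h^{-1/2}\sum_{t\in(i,i+h]\cap[1,n]}(Y_t-\bar Y_n).$$
By (6.2), the $O(h)$ incomplete windows contribute $O((h/n)\log^2n)$ in $L^1$.

Choose $l$ with $2^l\asymp\sqrt{nh}$, and put $\tilde U_i=h^{-1/2}\sum_{i<t\le i+h}Y_{t,l}$. For a complete window, $\tilde U_i$ is within $C(h/n)^{1/4}\log n$ in $L^2$ of both $U_i$ and $h^{-1/2}\sum_{i<t\le i+h}Y_t$.

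The operators $\tilde U_i\otimes\tilde U_i$ are $C2^l$-dependent. With $p=\min(\kappa/2,2)$, their Hilbert–Schmidt norms are $O(\log^2n)$ in $L^p$. Split them into $O(2^l)$ subsequences of independent terms, and apply the von Bahr–Esseen inequality in Hilbert space. The centered average is $O((2^l/n)^{1-1/p}\log^2n)$ in $L^p$. Adding the three errors proves the claim. ∎

**Reduction of the statistic.** Assume (D), (G) and $H_0$. Let
$$\Pi^{(h)}x=\big(\langle x,v_r(h)\rangle/\lambda_r(h)^{1/2}\big)_{r\le d}.$$
These maps have uniformly bounded norms, and $\Pi^{(2^j)}$ whitens scale $j$. Since $2^J/n\le2^{-\ell_n^2}$, Proposition 4.1 shows that all estimates used in $\hat T_n$ and $\tilde T_n$ have error $O_P((\log n)^{-\nu})$ simultaneously, for every $\nu$.

Let $3\gamma_0$ be the infimum in (G). Let $\phi$ vanish below $\lambda_{d+1}(h)+\gamma_0$, equal $1/x$ above $\lambda_d(h)-\gamma_0$, and be linear in between. Its Lipschitz constant is bounded uniformly in $h$. With probability tending to one, the quadratic form in (3.1) is that of $\phi(\hat{\mathcal C}_h)$, and
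$$\|\phi(\hat{\mathcal C}_h)-\phi(\mathcal C_h)\|_{HS}\le C\|\hat{\mathcal C}_h-\mathcal C_h\|_{HS}.$$
By (6.2), the weighted CUSUM vectors are uniformly $O_P(\log^2n)$. We may therefore replace the estimated maps by $\Pi^{(h)}$, with uniform error $o_P(\ell_n^{-1/2})$.

For $k<2^{J+1}$, the centering by $(k/n)S_n$ and the factor $n/(n-k)$ cause errors of the same small order. The same holds at the right end. So the part of the statistic with $k\wedge(n-k)<2^{J+1}$ equals
$$\max_{j\le J}M_j^\pm+o_P(\ell_n^{-1/2}).\tag{6.9}$$
Here scale $j$ uses $\Pi^{(2^j)}$ for $\hat T_n$, and $\Pi^{(\lfloor n^\alpha\rfloor)}$ for $\tilde T_n$.

The remaining part is at most $3\max_{J<j\le\log_2n}M_j^\pm+o_P(1)$, which involves $O(\ell_n^2)$ scales. For $\hat T_n$ these use $\Pi=\Pi^{(2^J)}$, and $\|\Pi\mathcal C_{2^j}\Pi^*\|$ is bounded by Lemma 6.1. The same holds for $\tilde T_n$ under (S). By Lemma 6.2(b), this part is then $o_P(\ell_n^{1/2})$.

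*Proof of (a)⇒(b) and (a)⇒(c) in Theorem 3.1, and of Theorem 3.3(i).* The limit (3.2) follows from the reduction and Proposition 6.5(iii) with $x_j^\pm=x$.

For (3.3) take $x_j^+=x$ and $x_j^-=\infty$. By Lemma 6.1 and (G), for $k$ in scale $j$ the ratio $\sigma(2^j)/\sigma(k)$ is bounded. It equals $1+o(1/\ell_n)$ when $j\ge J^{c_1}$. The smaller scales are negligible by Proposition 6.5(i), and the scales above $J$ by Lemma 6.2(b). ∎

*Proof of Proposition 3.2 and of (b)⇒(d).* By symmetry let $k^*\le n/2$, and write $\sigma=\sigma(h(k^*))$. Lemma 6.1 gives
$$|\sigma-\sigma(k^*)|\le C,\qquad \sigma(n)\le\sigma(k^*)+C\log(2n/k^*).$$
With (G) this proves the last assertion of the proposition. It also shows that the weighted CUSUM of the noise at $k^*$ has standard deviation at most $C\sigma$.

The quantity $\hat{\mathcal C}_h^{1/2}$ is a seminorm of the data. Its value at the vector of means is at most $s(h/n)^{1/2}$, because the Bartlett weight matrix has norm at most $h$. Hence, uniformly in $k^*$ and $\Delta$,
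$$\hat T_n\ge\frac{s-O_P(\sigma)}{\sigma(1+o_P(1))+s\,2^{-\ell_n^2/2}}.$$
This proves the proposition. Under (b), the test that rejects when $\hat T_n>2\ell_n^{1/2}$ has size tending to zero, so (d) follows. ∎

*Proof of Theorem 4.2(i).* Let $h=\lfloor n^\alpha\rfloor$, $\Pi=\Pi^{(h)}$ and $\Sigma_j=\Pi\mathcal C_{2^j}\Pi^*$. By Lemma 6.1, the eigenvalues of $\Sigma_j^{1/2}$ lie within $\rho_j=C\sum\beta_l$ of $1$, where $l$ runs between $j$ and $\lfloor\log_2h\rfloor$.

For $j\le J$, condition (S) gives
$$\rho_j\le C\Big(1+\log\frac{\log J}{\log(j+2)}\Big).$$
If $c_1$ is small, the exponential term in Lemma 6.2(b), at $y=u_n(x)-1$, is therefore at most $C(j+2)^{-2}e^{-\sqrt{\log J}}$ for all $j\le J^{c_1}$. These scales are negligible.

For $J^{c_1}\le j\le J$, condition (S) gives, uniformly in $j$,
$$\rho_j=o\big((1+\log(J/j))/\log J\big).$$
The maps $\Pi_{n,j}=\Sigma_j^{-1/2}\Pi$ whiten scale $j$, and
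$$(1-\rho_j)|\Pi_{n,j}y|\le|\Pi y|\le(1+\rho_j)|\Pi_{n,j}y|,\qquad y\in H.$$
On the smaller scales put $\Pi_{n,j}=\Pi^{(2^j)}$. Since (S) implies (N), Proposition 6.5 applies. By (ii), for small $\eta$ the scales up to $\eta J$ contribute at most $C\sqrt\eta$. By (iii), the scales above $\eta J$ give the limit $\exp(-2(1-\eta)e^{-x})$. Let $\eta\to0$. ∎

### 6.5 Necessity

*Proof of (d)⇒(a) and (c)⇒(a) in Theorem 3.1.* Suppose that (R) fails, and take the causal series of Example 5.1. A Poisson variable with mean $p\le1$ has $L^\kappa$ norm at most $Cp^{1/\kappa}$. So (5.1) holds and the series has rate $\delta$.

Only pulses that overlap an end of $[1,k]$ contribute to $S_k$. Therefore
$$0\le\sigma^2(k)-1\le C\sum_jA_j^2p_j\min(k2^{-j},2^j/k).$$
Since $A_j^2p_j\le\tilde a_j^\kappa\to0$, we get $\sigma(k)\to1$, and (G) holds.

Fix an integer $K'$. Consider the indices $i$ with $K_i=K'$, and the sample sizes $n=4^{L_i}$. Let $\mathcal S$ be the set of $(t,j)$ with $L_{i-1}<j\le L_i$ and
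$$k:=t+2^{j+1}-1\in(2^{j-1},2^j].$$
For such $(t,j)$, raising $\zeta_{t,j}$ by one adds $A_j2^{-j/2}$ to $Y_1,\dots,Y_k$ and leaves the rest of the sample unchanged. This is exactly a change in the mean at $k$. Its strength is at least $A_j/2\sim K'\ell_n^{1/2}/2$.

The count $\Lambda=\sum_{\mathcal S}\zeta_{t,j}$ is Poisson with mean $\lambda\ge c_0/(2K'^\kappa)$. Choose $(t,j)\in\mathcal S$ with probability proportional to $E\zeta_{t,j}$, and raise that variable by one. The resulting law of the innovations has density $\Lambda/\lambda$ with respect to the original law. The average power of any test $\varphi_n$ against these changes is thus
$$E[\varphi_n\Lambda/\lambda]\le\big((1+1/\lambda)\,E\varphi_n\big)^{1/2},$$
where the expectations refer to data with mean zero. If the size tends to zero, so does this average power. Since $K'$ is arbitrary, (d) fails.

If (3.3) held for this series, then the test that rejects when
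$$\max_{k\le n}\frac{|\sum_{t\le k}X_t|}{(\operatorname{Var}S_k)^{1/2}}>2\ell_n^{1/2}$$
would satisfy $E\varphi_n\to0$. For large $K'$, Chebyshev's inequality shows that its power against the above changes tends to one uniformly. This contradiction shows that (c) fails. ∎

*Proof of Theorem 3.3(ii).* Take Example 5.2 and write $L,n,w$ for $L_i,n_i,w_i$. Apply Proposition 6.5(iii) to $\{\eta_t\}$. The probability that $M_j^+>w$ for some $j\in(L/2,L]$ tends to $1-e^{-1/4}>1/5$. By symmetry and the pigeonhole principle, we can choose $\mathcal J_i$ so that, with probability at least $1/120$,
$$\eta_1+\dots+\eta_k>w\sqrt k\quad\text{for some }j\in\mathcal J_i\text{ and }2^j\le k<2^{j+1}.\tag{6.10}$$

Apply the Gaussian case of (6.3) to $O(\omega^2)$ pairs. The probability that $g_{t,j}\ne0$ somewhere in a given stretch of $2^{j+1}$ points is at most $Cw^2/L$. Hence
$$\|g_{t,j}\|_\kappa\le C\delta_*(2^j),\qquad\|g_{t,j}\|_2\le C2^{-j/2}j^{-1/2}.$$
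The $j$th term of $Y_t$ uses only innovations within distance $2^{j+3}$. Summing a geometric series shows that the rate is $\delta_*$.

By telescoping, the $l$th term contributes to $S_k$ a difference of two sums, each of $\min(k,2^{l+2})$ values of $g_{\cdot,l}$. So $\sigma(k)=1+O(j^{-1/2})$ for $k$ in scale $j$, and (G) holds if $i_0$ is large.

On the event (6.10), take the smallest such $k$, with its scale $j$. We bound the contributions to $S_k$.

- Every $g_{t,j}$ with $1\le t\le k$ is nonzero. These terms add at least $30\sqrt k/w$.
- The terms $g_{t-2^{j+2},j}$, $1\le t\le k$, depend only on innovations with negative index. They all vanish with conditional probability $1-o(1)$.
- Any other $l\in\mathcal J_i$ contributes at most $120\,w^{-1}2^{j/2}2^{-|l-j|/2}$ in absolute value. As $|l-j|$ is a multiple of $12$, the total is less than $4\sqrt k/w$.
- The other classes $\mathcal J_{i'}$ have $|l-j|\ge L/4$ and contribute $o(\sqrt k/w)$.

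So with probability at least $1/120-o(1)$ we have $S_k/\sqrt k>w+15/w$. By the estimate for $\sigma(k)$ and by (6.9), both statistics exceed $u_n(14)$ with probability at least $1/120-o(1)$. The limits (3.2) and (3.3) would allow at most $2e^{-14}$. ∎

*Proof of Theorem 4.2(ii).* If (S) fails, there are $c_0>0$ and infinitely many $L$ with $\sum_{L<j\le2L}\tilde a_j\ge c_0/\log L$. Select $L_i$ among them with $L_{i+1}>3L_i/\alpha$ and $\sum_ic_0/\log L_i\le1/2$. In Example 5.3 choose $-\tilde a_j\le c_j\le0$, supported on the intervals $(L_i,2L_i]$, with
$$\sum_{L_i<j\le2L_i}c_j=-c_0/\log L_i.$$
The series is causal and Gaussian, and has rate $\delta$ by (5.1). Its transfer function has modulus at least $1/2$, so (G) holds. Since $\sum|c_j|<\infty$, it also has a rate satisfying (D) and (R). So Proposition 6.5 applies.

Write $L=L_i$ and choose $n$ with $h=\lfloor n^\alpha\rfloor=2^{2L+1}$. Then $J\sim2L/\alpha$. By (5.2), uniformly for $\sqrt J\le j\le J$,
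$$\frac{\sigma(2^j)}{\sigma(h)}\ge1+\frac{c_0\,1\{j\le L\}-o(1)}{\log L}.$$
Use (6.9) and Proposition 6.5(iii), noting that $u_n(x)^2\sim2\log L$. Along this sequence of sample sizes,
$$\limsup P\big(\tilde T_n\le u_n(x)\big)\le\exp\Big(-2e^{-x}\Big(1-\frac\alpha2+\frac\alpha2e^{2c_0}\Big)\Big)<\exp(-2e^{-x}).\qquad∎$$

## References

Arratia R., Goldstein L., Gordon L. (1989) Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17:9–25.

Aue A., Hörmann S., Horváth L., Hušková M. (2014) Dependent functional linear models with applications to monitoring structural change. *Statist. Sinica* 24(3).

Berkes I., Gabrys R., Horváth L., Kokoszka P. (2009) Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71:927–946.

Berkes I., Liu W., Wu W.B. (2014) Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42:794–817.

Csörgő M., Horváth L. (1997) *Limit Theorems in Change-Point Analysis.* Wiley.

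Darling D.A., Erdős P. (1956) A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23:143–155.

Dedecker J. (2015) On the optimality of McLeish's conditions for the central limit theorem. *C. R. Math.* 353:557–561.

Dierickx G., Einmahl U. (2018) A general Darling–Erdős theorem in Euclidean space. *J. Theoret. Probab.* 31. arXiv:1608.04549.

Einmahl U. (1989) The Darling–Erdős theorem for sums of i.i.d. random variables. *Probab. Theory Related Fields* 82:241–257.

Fuk D.Kh., Nagaev S.V. (1971) Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16:643–660.

Gordin M.I. (1969) The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10:1174–1176.

Götze F., Zaitsev A.Yu. (2009) Bounds for the rate of strong approximation in the multidimensional invariance principle. *Theory Probab. Appl.* 53:59–80.

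Hörmann S., Kokoszka P. (2010) Weakly dependent functional data. *Ann. Statist.* 38:1845–1884.

Horváth L., Rice G. (2024) *Change Point Analysis for Time Series.* Springer.

Horváth L., Shao Q.-M. (1996) Darling–Erdős-type theorems for sums of Gaussian variables with long-range dependence. *Stochastic Process. Appl.* 63:117–137.

Liu W., Lin Z. (2009) Strong approximation for a class of stationary processes. *Stochastic Process. Appl.* 119:249–280.

Liu W., Xiao H., Wu W.B. (2013) Probability and moment inequalities under dependence. *Statist. Sinica* 23:1257–1272.

Piterbarg V.I. (1996) *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society.

*Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes* (2026). arXiv:2612.25775.

Torgovitski L. (2014) A Darling–Erdős-type CUSUM-procedure for functional data II. arXiv:1407.3625.

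Vostrikova L. (1981) Detection of a "disorder" in a Wiener process. *Theory Probab. Appl.* 26:356–362.

Wu W.B. (2007) Strong invariance principles for dependent random variables. *Ann. Probab.* 35:2294–2320.
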